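\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hist}{\mathcal{H}_0}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{formal}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Polyculture and its Limits\\
\large Greedy Bandits with a Shared Initial Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting myopic decision-makers into independent silos is known to lower the
chance that society overlooks its best option. We determine how large this
benefit can be when everyone starts from the same $N$ samples of each option.
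The setting is a Bernoulli bandit with greedy agents, a fixed number $K$ of
arms, and means in $[1/3,2/3]$. The answer is governed by the exponent
$\alpha=\frac12(\sqrt{K/(K-1)}-1)$, which is about $0.207$ for two arms. With
$k$ silos, the worst-case long-run probability of misidentifying the best arm
is $k^{-\alpha}$. For $T\gg N$ agents on an optimal observation network fixed
in advance, the worst-case loss from the arm finally selected is
$N^{-1/2}(T/N)^{-\alpha}$. The least worst-case total regret of such a network
is $\sqrt N\,(T/N)^{1/(1+\alpha)}$. All rates are up to logarithmic factors.
The lower bounds hold for every $N$, and the upper bounds hold once $N$ is at
least $\log^3k$ or $\log^3(T/N)$, respectively. With two arms, a public sample
of size $\log^3T$ thus raises the optimal regret of a fixed network from about
$\sqrt T$ to about $T^{2\sqrt2-2}$.
\end{abstract}

\section{Introduction}

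People who consult the same ranking tend to try the same things. A restaurant,
a treatment, or a job candidate with a poor early record may never be tried
again, and then nobody finds out that the record was misleading. This is one of
the worries about \textit{algorithmic monoculture}, the reliance of many
decision-makers on a single algorithm \citep{kleinberg2021}. The natural remedy
is polyculture. Let several algorithms learn separately, and one of them may
stumble on what the others missed.\footnote{\citet{zollman2010} develops a
similar thought about communication among scientists.}

\citet{hedden2026} prove that the remedy works. In their model, greedy agents
choose between two options after seeing a common initial sample of each. If the
agents are divided into $k\ge2$ silos, an observer who pools all of the data is
eventually less likely to misidentify the better option than if the agents had
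shared one history.

How much less likely? One might hope for a great deal. Given the initial
sample, the silos are independent, so the chance that all of them go wrong is a
$k$th power. One might also hope to improve on silos. \citet{immorlica2020}
show that, when there is no common sample, a well-designed network of who
observes whom lets greedy agents learn nearly as fast as a central planner.

We show that the common sample defeats both hopes, and we find by how much.
With $K$ options, the relevant number is
\[
  \alpha=\frac12\left(\sqrt{\frac K{K-1}}-1\right),
  \qquad\text{so that}\qquad
  \alpha=\frac{\sqrt2-1}2\approx0.207\quad\text{when }K=2.
\]
We consider three ways of asking more from polyculture. The first
(\S\ref{sec:division}) is to add silos. The worst-case failure probability then
falls only like $k^{-\alpha}$. The second (\S\ref{sec:disclosure}) is to replace
silos by some other network, chosen before the agents act. No such network
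improves the exponent. The third (\S\ref{sec:welfare}) is to ask that the agents
themselves do well. The optimal worst-case regret of a network that is fixed
independently of the data grows with exponent $1/(1+\alpha)$, far above the
planner's $1/2$.

Throughout, rewards are binary, $K$ is fixed, and worst cases are taken over
mean rewards in $[1/3,2/3]$. Our worst-case lower bounds hold for initial
samples of every size. They are matched, up to logarithmic factors, when the
initial sample has at least polylogarithmic size.

\section{Division}
\label{sec:division}

There are $K$ arms, each paying 0 or 1 with an unknown mean. Everyone sees $N$
initial samples of each arm. Agents then arrive one at a time, and each pulls
the arm with the highest average reward in the data she sees. In a polyculture
of $k$ silos, she sees the initial samples and the earlier pulls in her own
silo. Monoculture is the case $k=1$. Society \textit{fails} if the best arm does
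not have the strictly highest average in the pooled data. For $K=2$, this is the
model of \citet{hedden2026}.

One obstacle to learning is already familiar. If every initial sample of the
best arm is 0, and some other arm has a success, then nobody ever tries the best
arm. But as \citet{banihashem2023} point out, this event is exponentially
unlikely in $N$. The obstacle below persists however large $N$
is.\footnote{\citet{banihashem2023} and \citet{zhou2026} bound the failure
probability of a single greedy run. \citet{cohen2026} study the joint failure of
$k$ classifiers trained on one dataset, and distinguish errors due to the sample
from errors due to each learner's own randomness. Their lower bound comes from a
point that is missing from the sample. Our learners go on collecting data, and
the question is how often the new data undo the old.}

\begin{theorem}[Informal]
\label{inf:silos}
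For every $N$, there is an instance on which $k$ silos fail in the long run with
probability at least $k^{-\alpha}$, up to logarithmic factors. If $N\ge\log^3k$,
they fail with probability $O(k^{-\alpha})$ on every instance with means in
$[1/3,2/3]$ and a unique best arm.
\end{theorem}

\noindent Appendix~\ref{app} gives formal statements and proofs of all three
theorems.

Here is the intuition for the exponent. Take two arms with nearly equal means,
and measure everything in standard errors of the initial sample. Suppose the
better arm starts $u$ units below its mean and the worse arm starts $v$ units
above. This has probability roughly $e^{-(u^2+v^2)/2}$. A silo now tries the
better arm only if the running average of the worse arm falls by $u+v$ units. It
must fall soon, since further data pull it toward its true mean. The chance that
it ever falls that far is roughly $e^{-2u(u+v)}$. So all $k$ silos are trapped
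once $2u(u+v)$ exceeds $\log k$. The largest value of $2u(u+v)/(u^2+v^2)$ is
$1+\sqrt2$, and so the likeliest trap has probability roughly
$k^{-1/(2+2\sqrt2)}=k^{-\alpha}$. With more arms, every rival has to fall within
the same silo, and traps become likelier still.\footnote{Reducing greedy
behavior to level crossings of running averages, and estimating those crossings
by Lundberg's method, are established techniques. See \citet{bayati2020} and
\citet{zhou2026}. What we need in addition is the lower tail, over initial
samples, of a silo's conditional chance of success.}

Table~\ref{tab} shows how slow this decay is. At the rate $k^{-\alpha}$, halving
the risk of failure with two arms takes about 28 times as many silos.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
Arms $K$ & Exponent $\alpha$ & $2^{1/\alpha}$ & Regret exponent $1/(1+\alpha)$\\
\hline
2 & 0.207 & 28 & 0.828\\
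3 & 0.112 & 477 & 0.899\\
10 & 0.027 & about $10^{11}$ & 0.974\\
\hline
\end{tabular}
\caption{The Exponents for Different Numbers of Arms.}
\label{tab}
\end{table}

One might object that our hard instances, in which the arms are nearly tied, are
contrived. But the limit survives averaging. \citet{hedden2026} simulate two arms
with means drawn independently from $\mathrm{Beta}(2,2)$. Under that prior, for
large $k$ and $N\ge\log^3k$, we show that $k$ silos reduce monoculture's
long-run failure probability by a factor of at most $O(k^{\alpha}\log^2k)$.

\section{Disclosure}
\label{sec:disclosure}

Perhaps silos are simply a crude design. A platform could use overlapping
groups or layers of aggregators, or it could show each agent a random selection
of earlier reviews. Let us allow all of these. There are $T$ agents, and each
sees the initial sample together with the pulls of an arbitrary set of
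predecessors. Call the network \textit{committed} if these sets are chosen before
the first agent acts, possibly after inspecting the initial sample. Call it
\textit{fixed} if they are chosen without inspecting that sample either.

At the end, an observer selects an arm by any method she likes. With finitely
many agents she cannot separate arms that are arbitrarily close. So we measure
her \textit{error} by the expected gap between the mean of the best arm and the
mean of the arm she selects.

\begin{theorem}[Informal]
\label{inf:networks}
Let $T/N$ be large. For every committed network and every observer, the
worst-case error is at least $N^{-1/2}(T/N)^{-\alpha}$. If $N\ge\log^3(T/N)$,
some fixed network and observer attain this error for all means in $[1/3,2/3]$.
Both claims hold up to factors polylogarithmic in $T/N$.
\end{theorem}

A planner who assigns $n$ pulls to each arm has worst-case error of order
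$n^{-1/2}$. So with two arms, $T$ greedy agents on the best network are worth
only about $N(T/N)^{\sqrt2-1}$ assigned experiments.

Why doesn't a cleverer network help? The designer decides which pulls an agent
will see before their rewards are known. So each agent has no better chance of
seeing all the rivals fall than a whole silo does. A few agents will try the
neglected arm anyway, and one might expect them to set off a cascade. But a few
pulls barely move an average that rests on $N$ samples. We show that, with good
probability, all $T$ agents together supply too few.

\section{Welfare}
\label{sec:welfare}

So far we have cared only about what society learns. Now consider the agents'
total \textit{regret}, the expected reward they lose by not always pulling the
best arm. A planner can keep regret to about $\sqrt T$ \citep{auer2002}. Without
a public sample, so can the fixed networks of
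\citet{immorlica2020}.\footnote{They also take means in $[1/3,2/3]$ and a
constant number of arms. Their agents assign an estimate of at least $1/3$ to any
arm they have not seen sampled, so a group that starts with no data has a fresh
chance of trying every arm. A public sample removes that fresh start.}

\begin{theorem}[Informal]
\label{inf:regret}
Let $T/N$ be large. Every fixed network has worst-case regret at least
$\sqrt N\,(T/N)^{1/(1+\alpha)}$. If $N\ge\log^3(T/N)$, this is attained for all
means in $[1/3,2/3]$ by running short silos and then merging them into a
monoculture. Both claims hold up to factors polylogarithmic in $T/N$.
\end{theorem}

With two arms and $N=\lceil\log^3T\rceil$, the optimal regret is therefore
$T^{2\sqrt2-2}\approx T^{0.828}$, up to logarithmic factors. A small and
perfectly honest public sample makes the best fixed network polynomially worse.

The reason is a dilemma for the designer. Essentially the only agents who can
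escape a trap are those who see $O(N)$ earlier pulls, since better-informed
agents estimate the rivals too accurately to abandon them. But poorly informed
agents make frequent mistakes whether or not there is a trap. Having $kN$ of them
costs about $k\sqrt N$. It leaves a trap probability of about $k^{-\alpha}$,
which costs about $k^{-\alpha}T/\sqrt N$. Balancing the two gives the theorem.

The network that attains the bound is essentially the two-level policy of
\citet{immorlica2020}. In their setting it is a first step, which their
multi-level networks improve by a polynomial factor. Here it already has the
optimal exponent.

One might suspect that all of this depends on agents being exactly greedy. It
does not. Suppose $N\ge\log^3(T/N)$, and let each agent's estimates depart from
the empirical averages by $O(1/\sqrt N)$. This covers the $\eta$-confident agents
of \citet{banihashem2023} for constant $\eta$, as well as posterior means under a
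fixed Beta prior. The lower bounds in Theorems~\ref{inf:networks}
and~\ref{inf:regret} then hold with the same exponents.

\section{Conclusion}

Polyculture does explore more than monoculture. But when its members start from
the same evidence, its worst-case advantage in this model grows only as a small
power of their number, and no committed network improves that power. This
suggests that counting algorithms is a poor way to measure diversity. It also
matters how much data they have in common, a concern that
\citet{bommasani2022} raise in a different setting.

Our analysis leaves some questions open. For committed networks that are tailored
to the initial sample, Theorems~\ref{inf:networks} and~\ref{inf:regret} place the
optimal regret exponent between $1-\alpha$ and $1/(1+\alpha)$, or between $0.793$
and $0.828$ for two arms. We have not closed this gap, nor optimized logarithmic
factors. Our bounds do not cover platforms that choose which reviews to show
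after reading them. Nor do they cover hiring markets, where competition for
candidates forces some exploration.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\textit{Machine Learning}, 47:235--256, 2002.

\bibitem[Banihashem et~al.(2023)]{banihashem2023}
K.~Banihashem, M.~Hajiaghayi, S.~Shin, and A.~Slivkins.
Bandit social learning: Exploration under myopic behavior.
arXiv:2302.07425, 2023.

\bibitem[Bayati et~al.(2020)]{bayati2020}
M.~Bayati, N.~Hamidi, R.~Johari, and K.~Khosravi.
The unreasonable effectiveness of greedy algorithms in multi-armed bandit with
many arms. arXiv:2002.10121, 2020.

\bibitem[Bommasani et~al.(2022)]{bommasani2022}
R.~Bommasani, K.~Creel, A.~Kumar, D.~Jurafsky, and P.~Liang.
Picking on the same person: Does algorithmic monoculture lead to outcome
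homogenization? In \textit{NeurIPS}, 2022.

\bibitem[Cohen et~al.(2026)]{cohen2026}
L.~Cohen, J.~Kleinberg, and O.~Reingold.
Monoculture robust learning. arXiv:2611.24881, 2026.

\bibitem[Hedden and Raghavan(2026)]{hedden2026}
B.~Hedden and M.~Raghavan.
Algorithmic monoculture and its critics. arXiv:2604.06047, 2026.

\bibitem[Immorlica et~al.(2020)]{immorlica2020}
N.~Immorlica, J.~Mao, A.~Slivkins, and Z.~S. Wu.
Incentivizing exploration with selective data disclosure.
In \textit{ACM EC}, 2020. Full version: arXiv:1811.06026.

\bibitem[Kleinberg and Raghavan(2021)]{kleinberg2021}
J.~Kleinberg and M.~Raghavan.
Algorithmic monoculture and social welfare.
\textit{PNAS}, 118(22):e2018340118, 2021.

\bibitem[Zhou et~al.(2026)]{zhou2026}
K.~Zhou, M.~L. Li, and K.~Wang.
The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

\bibitem[Zollman(2010)]{zollman2010}
K.~Zollman. The epistemic benefit of transient diversity.
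\textit{Erkenntnis}, 72:17--35, 2010.

\bibitem[Zubkov and Serov(2013)]{zubkov2013}
A.~M. Zubkov and A.~A. Serov.
A complete proof of universal inequalities for the distribution function of the
binomial law. \textit{Theory of Probability and its Applications},
57(3):539--544, 2013.

\end{thebibliography}

\appendix
\section{Bounds for Greedy Bandits with a Shared Sample}
\label{app}

\paragraph*{Notation.}
Fix $K\ge2$. Put $m=K-1$ and $r=2\alpha=\sqrt{1+1/m}-1$. Since $mr(2+r)=1$,
\begin{equation}
\label{eq:r}
  1+mr^2=4m(1+r)\,\alpha .
\end{equation}
Note that $\alpha<1/4$. The letters $c,C$ denote positive constants that depend
only on $K$ and may change from line to line. The same goes for constants
implicit in $O(\cdot)$. Logarithms are natural.

An instance is a vector $\mu$ of Bernoulli means, and $\M=[1/3,2/3]^K$. The
initial history $\hist$ consists of $N\ge1$ independent samples of each arm. A
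network is a family of sets $V_t\subseteq\{1,\dots,t-1\}$. Agent $t$ pulls an arm
$A_t$ with the highest empirical mean over $\hist$ and the pulls in $V_t$, with
ties broken in any fixed order. Her reward is a fresh draw from that arm. A fixed
network may be randomized independently of the data. A committed network may also
depend on $\hist$. Neither may depend on $\mu$.

Let $n_j(t)$ count the pulls of arm $j$ by agents $1,\dots,t$, and let
$\tau=T/N$. An observer is a possibly randomized function $\hat A$ of the network
and all the data. Define
\[
  \Err(\mu)=\E\bigl[\max_j\mu_j-\mu_{\hat A}\bigr],
  \qquad
  \Reg(\mu)=\sum_{t=1}^T\E\bigl[\max_j\mu_j-\mu_{A_t}\bigr].
\]
If $\mu$ has a unique best arm, let $F_k(\mu,t)$ be the probability that this arm
does not have the strictly highest pooled mean after each of $k$ silos has had
$t$ agents. The pooled mean counts $\hist$ once.

As usual, we may draw each arm's rewards in advance as an iid sequence that
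begins with its initial samples. We do so either silo by silo or for the whole
population at once. The \emph{running means} of an arm are the averages
$\bar X(n)$ of the first $n\ge N$ terms. We use Hoeffding's maximal inequality in
the form
\begin{equation}
\label{eq:hoeffding}
  \Prob\bigl(\exists n\ge n_0:\ \bar X(n)\le\mu_j-y\bigr)\le e^{-2n_0y^2}
  \qquad(y>0)
\end{equation}
for arm $j$, together with the same bound for upward deviations.

\paragraph*{Key instances.}
For the worst-case lower bounds, we recode the rewards $0,1$ as signs $-1,+1$.
This does not affect any choice. Let $U_j$ be the sum of the initial signs of arm
$j$. Let $\Prob_a$ be the law under which the signs of arm 1 have mean $a$ and
those of all other arms, the \emph{rivals}, have mean $0$. In the original units,
arm 1 differs from the rivals by $a/2$. Given a parameter $L\ge9$, put
\[
  \delta=\frac1{\sqrt{NL}},\qquad B=\frac N{16L^2},\qquad s=24K .
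\]
The instances $\Prob_{\delta}$ and $\Prob_{-\delta}$ lie in $\M$. Call agent $t$
\emph{poorly informed} if $|V_t|\le sN$, and let $T_0$ be the number of such
agents. Lemma~\ref{lem:trap} constructs an event $E_L$, the \emph{trap}, for each
$L$ above a constant $L_0$.

\paragraph*{Statements and proofs of the theorems.}
We first derive the theorems, and then prove the lemmas on which they rest.

\begin{formal}[Formal]
\label{thm:silos}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For every $N\ge1$, some $\mu\in\M$ with a unique best arm has
\[ \liminf_{t\to\infty}F_k(\mu,t)\ge c\,k^{-\alpha}(\log k)^{-K/2}. \]
\item[(b)] If $N\ge\log^3k$, every $\mu\in\M$ with a unique best arm has
\[ \limsup_{t\to\infty}F_k(\mu,t)\le Ck^{-\alpha}. \]
\item[(c)] Let $K=2$, $k\ge C$ and $N\ge\log^3k$. If $\mu_1,\mu_2$ are
independent $\mathrm{Beta}(2,2)$ variables, then
\[
  \liminf_{t\to\infty}\E_\mu F_k(\mu,t)\ge
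  c\,k^{-\alpha}(\log k)^{-2}\,\limsup_{t\to\infty}\E_\mu F_1(\mu,t).
\]
\end{enumerate}
\end{formal}

\begin{proof}
(a) Take $L=\max\{L_0,\log 2k\}$ and the instance $\Prob_\delta$. By
Lemmas~\ref{lem:trap} and~\ref{lem:change},
$\Prob_\delta(E_L)\ge ce^{-\alpha L}L^{-K/2}$. Given $\hist$, whether a silo ever
pulls arm 1 depends only on the rivals' rewards. So Lemma~\ref{lem:trap}(i) also
applies under $\Prob_\delta$. Given any $\hist\in E_L$, with probability at least
$1-ke^{-L}\ge1/2$ no silo ever pulls arm 1. In that case its pooled mean, in
signs, stays at $U_1/N<0$. Some rival is pulled infinitely often, and its pooled
mean tends to $0$ almost surely. So society fails for all large $t$, and Fatou's
lemma gives the claim.

(b) Let $q=q(\hist)$ be as in Lemma~\ref{lem:rescue}. Given $\hist$, the silos
are independent, and each pulls the best arm infinitely often with probability at
least $q$. By Lemmas~\ref{lem:pool} and~\ref{lem:rescue},
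\[
  \limsup_{t\to\infty}F_k(\mu,t)\le\E(1-q)^k
  \le\E\min\{1,(kq)^{-1/2}\}\le Ck^{-\alpha}.
\]

(c) Consider monoculture first, with $\mu_1>\mu_2$ and $\Delta=\mu_1-\mu_2$.
Suppose all running means of arm 1 exceed $\mu_2$. Almost surely they converge to
$\mu_1$, so their infimum exceeds $\mu_2$, and arm 2 is pulled only finitely
often. By Lemma~\ref{lem:pool} and \eqref{eq:hoeffding},
$\limsup_tF_1(\mu,t)\le e^{-2N\Delta^2}$. The case $\mu_2>\mu_1$ is the same.
The prior density is bounded, so
$\limsup_t\E_\mu F_1(\mu,t)\le C/\sqrt N$.

For polyculture, put $\ell=\log k$. The instances with $\mu_2\in[0.4,0.6]$ and
$0<\Delta\le(N\ell)^{-1/2}$ have prior mass at least $c(N\ell)^{-1/2}$. Fix one
of them. Define $\sigma,u>0$ and $\theta$ by
\[
  \sigma^2=\mu_2(1-\mu_2),\qquad 2(1+r)u^2=\ell+\log\ell,\qquad
  \theta=\mu_2-\sigma u/\sqrt N .
\]
Consider the event that the initial mean of arm 1 is at most $\theta$ and that of
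arm 2 is at least $\mu_2+r\sigma u/\sqrt N$. Since $N\ge\ell^3$, Taylor expansion
gives
\[
  N\,\KL(\theta\,\|\,\mu_1)=\frac{u^2}2+O(1),\qquad
  N\,\KL\bigl(\mu_2+r\sigma u/\sqrt N\,\big\|\,\mu_2\bigr)=\frac{r^2u^2}2+O(1).
\]
By Lemma~\ref{lem:binomial} and \eqref{eq:r}, the event has probability at least
$c\ell^{-1}e^{-(1+r^2)u^2/2}=ck^{-\alpha}\ell^{-1-\alpha}$. On this event, a silo
pulls arm 1 only if some running mean of arm 2 is at most $\theta$. Apply
Lemma~\ref{lem:ruin} with $d=\sigma u/\sqrt N$ and $h\ge(1+r)\sigma u\sqrt N$.
The chance of such a running mean is at most $e^{-2(1+r)u^2+O(1)}$, which is at
most $1/(2k)$ for large $k$. As in (a), it follows that
$\liminf_tF_k(\mu,t)\ge ck^{-\alpha}\ell^{-1-\alpha}$. Integrating gives
$\liminf_t\E_\mu F_k(\mu,t)\ge ck^{-\alpha}\ell^{-2}/\sqrt N$.
\end{proof}

\begin{formal}[Formal]
\label{thm:networks}
Let $\tau=T/N\ge C$.
\begin{enumerate}
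\item[(a)] For every $N\ge1$, every committed network and every observer,
\[ \sup_{\mu\in\M}\Err(\mu)\ge cN^{-1/2}\tau^{-\alpha}(\log\tau)^{-C}. \]
In particular, every committed network has
$\sup_{\mu\in\M}\Reg(\mu)\ge c\sqrt N\,\tau^{1-\alpha}(\log\tau)^{-C}$.
\item[(b)] If $N\ge\log^3\tau$, some fixed network and observer have
\[ \sup_{\mu\in\M}\Err(\mu)\le CN^{-1/2}\tau^{-\alpha}\sqrt{\log\tau}. \]
\end{enumerate}
\end{formal}

\begin{proof}
(a) Take $L=\log\tau+3\log\log\tau$. Given $\hist$ and the designer's
randomization, the network is deterministic. Since $T_0\le T$,
Lemma~\ref{lem:trap}(ii) gives, for each $\hist\in E_L$,
\[
  \Prob_0(n_1(T)>B\mid\hist)\le48L^2\tau e^{-L}\le\tfrac12 .
\]
So $Q=E_L\cap\{n_1(T)\le B\}$ has $\Prob_0(Q)\ge\Prob_0(E_L)/2$. One of the
events $Q\cap\{\hat A\ne1\}$ and $Q\cap\{\hat A=1\}$ therefore has
$\Prob_0$-probability at least $\Prob_0(E_L)/4$. Use the instance $\Prob_\delta$
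in the first case and $\Prob_{-\delta}$ in the second. Either way, the observer
loses $\delta/2$ on that event. By Lemma~\ref{lem:change} and \eqref{eq:trap},
\[
  \Err\ge\frac\delta2\,e^{-4}\,\frac{\Prob_0(E_L)}8
  \ge cN^{-1/2}\tau^{-\alpha}(\log\tau)^{-C}.
\]
For the last claim, note that an observer who copies a uniformly random agent has
$\Err=\Reg/T$.

(b) Use the network of Lemma~\ref{lem:merge} with
$k=\lfloor\tau/(2C_0+2)\rfloor$. Let the observer copy a uniformly random agent
from among those outside the silos. There are at least $T/2$ of these, so
$\Err\le(2/T)\,C\sqrt{N\log\tau}\,\tau k^{-\alpha}$, as required.
\end{proof}

\begin{formal}[Formal]
\label{thm:regret}
Let $\tau=T/N\ge C$, and put $\kappa=\tau^{1/(1+\alpha)}$.
\begin{enumerate}
\item[(a)] For every $N\ge1$, there is an instance $\mu\in\M$ on which every
fixed network has
\[ \Reg(\mu)\ge c\sqrt N\,\kappa\,(\log\tau)^{-C}. \]
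\item[(b)] If $N\ge\log^3\tau$, the network of Lemma~\ref{lem:merge} with
$k=\lfloor\kappa\rfloor$ has
\[ \sup_{\mu\in\M}\Reg(\mu)\le C\sqrt N\,\kappa\,\sqrt{\log\tau}. \]
\end{enumerate}
\end{formal}

\begin{proof}
Note that $\tau\kappa^{-\alpha}=\kappa$ and $\tau\le\kappa^2$. Part (b) is then
immediate from Lemma~\ref{lem:merge}.

For (a), take $L=\log\kappa+3\log\log\kappa$ and the instance $\Prob_\delta$.
This instance does not depend on the network, so it suffices to treat
deterministic networks. If $T_0>\kappa N$, Lemma~\ref{lem:poor} gives
\[
  \Reg\ge c\,\delta\kappa N=c\sqrt N\,\kappa L^{-1/2}.
\]
If $T_0\le\kappa N$, Lemma~\ref{lem:trap}(ii) gives, for each $\hist\in E_L$,
\[
  \Prob_0(n_1(T)>B\mid\hist)\le16L^2\bigl(\kappa e^{-L}+2\kappa^2e^{-2L}\bigr)
  \le\tfrac12 .
\]
By Lemma~\ref{lem:change} and \eqref{eq:trap},
$\Prob_\delta(n_1(T)\le B)\ge ce^{-\alpha L}L^{-K/2}$. On this event, at least
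$T/2$ agents each lose $\delta/2$. Therefore
\[
  \Reg\ge c\,\delta T e^{-\alpha L}L^{-K/2}
  \ge c\sqrt N\,\tau\kappa^{-\alpha}(\log\tau)^{-C}. \qedhere
\]
\end{proof}

\paragraph*{Lemmas for the lower bounds.}

\begin{lemma}
\label{lem:trap}
There is a constant $L_0\ge9$ with the following property. For all $L\ge L_0$ and
$N\ge1$, there is an event $E_L\subseteq\{U_1<0\}$, determined by $\hist$, with
\begin{equation}
\label{eq:trap}
  \Prob_0(E_L)\ge ce^{-\alpha L}L^{-K/2}\ge16e^{-L}.
\end{equation}
Moreover, for each $\hist\in E_L$:
\begin{enumerate}
\item[(i)] under $\Prob_0(\cdot\mid\hist)$, an infinite silo ever pulls arm 1
with probability at most $e^{-L}$;
\item[(ii)] for every deterministic network,
\[
  \Prob_0(n_1(T)>B\mid\hist)\le\frac{16L^2}N\bigl(T_0e^{-L}+2Te^{-2L}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:trap} holds for large $L$ because $\alpha<1$.

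If $N\log2\le\alpha L$, take $E_L=\{U_1=-N,\ U_2>-N\}$. Its probability is at
least $2^{-N-1}\ge e^{-\alpha L}/2$. On this event nobody pulls arm 1, since the
first agent to do so would see a mean of $-1$ for arm 1 and a larger mean for arm
2. So assume from now on that $N\log2>\alpha L$.

\emph{The trap.} For $w\in[-1,1]$, let
\[
  I(w)=\KL\Bigl(\frac{1+w}2\,\Big\|\,\frac12\Bigr)
      =\sum_{i\ge1}\frac{w^{2i}}{2i(2i-1)} .
\]
The ratio $I(w)/w^2$ increases from $1/2$ to $\log2$ on $(0,1]$. Define $x>0$ by
\begin{equation}
\label{eq:x}
  (1+mr^2)NI(x)=\alpha L,
  \qquad\text{equivalently}\qquad 4m(1+r)NI(x)=L,
\end{equation}
where the equivalence is \eqref{eq:r}. Our assumption on $N$ gives
$I(x)<(\log2)/(1+mr^2)$, so $x$ exists and is bounded away from 1. The bounds on
$I(w)/w^2$ give
\begin{equation}
\label{eq:xsize}
  \frac L{6m}\le Nx^2\le\frac L2 .
\end{equation}
Let
\[
  E_L=\{U_1\le-N(x+\delta)\}\cap\bigcap_{j\ge2}\{U_j\ge Nrx\}.
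\]
Since $\delta\le C/L$, the number $x+\delta$ is also bounded away from 1 when
$L_0$ is large. Hence $I'(w)\le Cw$ on $[0,x+\delta]$, and
\[
  NI(x+\delta)\le NI(x)+CN\delta(x+\delta)\le NI(x)+C .
\]
Also $I(rx)\le r^2I(x)$. Applying Lemma~\ref{lem:binomial} to each arm gives
$\Prob_0(E_L)\ge cL^{-K/2}e^{-(1+mr^2)NI(x)}$. By \eqref{eq:x}, this proves
\eqref{eq:trap}.

\emph{What one agent sees.} Fix $\hist\in E_L$ and work under
$\Prob_0(\cdot\mid\hist)$. Fix an agent $t$. Let $\nu_j$ be the number of pulls
of arm $j$ in $V_t$, and let $D_j$ be the sum of their signs. The arm $A_i$ is
chosen before its sign $Y_i$ is drawn. So for any constants
$\beta_1,\dots,\beta_K$, the partial products of
$e^{\beta_{A_i}Y_i}/\cosh\beta_{A_i}$ over $i\in V_t$ form a martingale with mean
1. By Markov's inequality,
\begin{equation}
\label{eq:mart}
  \Prob_0\Bigl(\sum_j[\beta_jD_j-\nu_j\log\cosh\beta_j]\ge y
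  \Bigm|\hist\Bigr)\le e^{-y}.
\end{equation}
If $A_t=1$ and $n_1(t-1)\le B$, then at least one of two events occurs:
\begin{align*}
  G_1&:\ \nu_1\le B,\text{ and agent $t$ sees a mean above $-x$ for arm 1};\\
  G_2&:\ \nu_1\le B,\text{ and agent $t$ sees a mean of at most $-x$ for every
  rival}.
\end{align*}

On $G_1$ we have $U_1+D_1>-x(N+\nu_1)$, and so
$D_1>N\delta-xB\ge N\delta/2$ by \eqref{eq:xsize}. Apply \eqref{eq:mart} with
$\beta_1=N\delta/(2B)$ and all other $\beta_j=0$. Since
$\log\cosh\beta\le\beta^2/2$, the probability of $G_1$ is at most
\[
  \exp\bigl(-(N\delta)^2/(8B)\bigr)=e^{-2L}.
\]

On $G_2$ we have
\begin{equation}
\label{eq:rivals}
  -D_j-x\nu_j\ge(1+r)Nx\qquad\text{for all }j\ge2 .
\end{equation}
Put $\lambda=4I(x)/x$. We claim that $\log\cosh\lambda\le\lambda x$. Recall that
$\log\cosh\lambda=\sup_{w\in[-1,1]}\{\lambda w-I(w)\}$. For $w\le x$, the
expression in braces is at most $\lambda x$. For $w\ge x$, we have
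$I(w)\ge w^2I(x)/x^2=\lambda w^2/(4x)$, so it is at most
$\lambda(w-w^2/(4x))\le\lambda x$. This proves the claim. Now take $\beta_1=0$
and $\beta_j=-\lambda$ for $j\ge2$. By \eqref{eq:rivals} and \eqref{eq:x}, on
$G_2$ the sum in \eqref{eq:mart} is at least
\[
  \lambda\sum_{j\ge2}(-D_j-x\nu_j)\ge\lambda m(1+r)Nx=L .
\]
So $G_2$ has probability at most $e^{-L}$.

Within a silo, the agents' views are nested, and they all read the same
martingale. The first pull of arm 1 requires \eqref{eq:rivals}, and so requires
this martingale to reach $e^L$. Ville's inequality gives (i).

If $|V_t|>sN$, we can do better. On $G_2$ we then have
$\sum_{j\ge2}\nu_j\ge(s-1)N\ge24mN$. Take $\beta_1=0$ and $\beta_j=-x$ for
$j\ge2$. By \eqref{eq:rivals} and \eqref{eq:xsize}, the sum in \eqref{eq:mart} is
at least $\frac12x^2\sum_{j\ge2}\nu_j\ge2L$. So in this case $G_2$ has
probability at most $e^{-2L}$.

\emph{Counting pulls.} Summing over $t$, the expected number of agents with
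$A_t=1$ and $n_1(t-1)\le B$ is at most $T_0e^{-L}+2Te^{-2L}$. If $n_1(T)>B$,
there are $\lfloor B\rfloor+1>B$ such agents. Markov's inequality gives (ii).
\end{proof}

\begin{lemma}
\label{lem:change}
Fix a committed network with $T\ge0$ agents and an observer. Let
$Q\subseteq\{n_1(T)\le N\}$ be an event determined by the data and by the
randomization of the designer and observer. Then
\[ \Prob_{\pm\delta}(Q)\ge e^{-4}\bigl(\Prob_0(Q)-2e^{-L}\bigr). \]
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_n$ be all the observed signs of arm 1, including the initial
ones. On $Q$ we have $n\le2N$. By Hoeffding's maximal inequality for sums, the
first $2N$ partial sums of this arm's signs all lie within $2\sqrt{NL}$ of zero,
except with $\Prob_0$-probability $2e^{-L}$. Recall that $\log(1+y)\ge y-y^2$ for
$|y|\le1/2$. So on $Q$, outside the exceptional event, the likelihood ratio is
\[
  \frac{d\Prob_{\pm\delta}}{d\Prob_0}=\prod_{i\le n}(1\pm\delta Y_i)
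  \ge\exp\bigl(-2\delta\sqrt{NL}-2N\delta^2\bigr)\ge e^{-4}. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:poor}
In a deterministic fixed network, every poorly informed agent $t$ has
$\Prob_\delta(A_t\ne1)\ge c$.
\end{lemma}

\begin{proof}
Define $\nu_j$ and $D_j$ as in Lemma~\ref{lem:trap}. Given $\hist$, both
$D_1-\delta\nu_1$ and $D_2$ are sums of martingale differences with total
variance at most $sN$. By Chebyshev's inequality, with probability at least $1/2$
both are at most $2\sqrt{sN}$ in absolute value. Since $\delta\nu_1\le s\sqrt N$,
we then have $|D_1|,|D_2|\le3s\sqrt N$. If also $U_1<-3s\sqrt N$ and
$U_2>3s\sqrt N$, the agent sees a negative mean for arm 1 and a positive mean for
arm 2.

The mean of $U_1$ lies in $[0,\sqrt N]$ and its variance is at least $8N/9$. So
by the Berry--Esseen theorem, the condition on $U_1,U_2$ has probability at least
$c$ whenever $N\ge C$. For $N<C$, use instead the event $\{U_1=-N,\ U_2>-N\}$,
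which has probability at least $3^{-N}/2$.
\end{proof}

\paragraph*{Lemmas for the upper bounds.}
We now return to rewards in $\{0,1\}$, and label the arms so that arm 1 is a best
arm.

\begin{lemma}
\label{lem:rescue}
There is an integer $C_0$, depending only on $K$, with the following property.
For $\mu\in\M$, let $q=q(\hist)$ be the conditional probability that an infinite
silo makes at most $C_0N$ pulls of arms other than arm 1. Then
\begin{equation}
\label{eq:qtail}
  \Prob(q<p)\le Cp^\alpha\qquad\text{for all }p\ge\exp(-N^{1/3}).
\end{equation}
Consequently, $\E\min\{1,(kq)^{-1/2}\}\le Ck^{-\alpha}$ whenever $k\ge1$ and
$N\ge\log^3k$.
\end{lemma}

\begin{proof}
We show that for $C\le\ell\le N^{1/3}$,
\begin{equation}
\label{eq:goal}
  \Prob(q<ce^{-\ell})\le Ce^{-\alpha\ell},
\end{equation}
where $c\le1$. Taking $\ell=\log(c/p)$ then gives \eqref{eq:qtail}, which is
trivial for $p$ bounded away from 0. The last claim follows because $2\alpha<1$:
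\[
  \E\min\{1,(kq)^{-1/2}\}=\int_0^1\Prob\Bigl(q<\frac1{ky^2}\Bigr)dy
  \le Ck^{-\alpha}\int_0^1y^{-2\alpha}\,dy .
\]

Suppose that, for some level $\theta$, all running means of arm 1 exceed
$\theta$, and each other arm has a running mean of at most $\theta$ within its
first $CN$ pulls. An arm that reaches such a mean is never pulled again. So the
silo makes at most $mCN$ pulls of other arms, and it suffices to bound the
probability of this event from below.

The event only becomes harder to satisfy if the other arms' rewards are raised.
Couple those rewards, including the initial ones, with larger independent
Bernoulli$(\mu_1)$ rewards. Later rewards are independent of both the original
and the raised initial samples. So $q$ is at least the conditional probability of
the event for the raised sequences, given the raised initial samples. We work
with the raised sequences from now on.

Put $\sigma^2=\mu_1(1-\mu_1)\ge2/9$, let $S_j$ be the initial sum of arm $j$, and
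define
\[
  u=\frac{N\mu_1-S_1}{\sigma\sqrt N},\qquad
  v_j=\frac{S_j-N\mu_1}{\sigma\sqrt N}\quad(j\ge2),\qquad
  w=\max\Bigl\{u+\frac1{\sqrt\ell},\ \frac{\sqrt\ell}{6m}\Bigr\}.
\]
Call the initial sample \emph{good} if
\begin{equation}
\label{eq:good}
  |u|,|v_2|,\dots,|v_K|\le2\sqrt\ell
  \qquad\text{and}\qquad 2w\sum_{j\ge2}(w+v_j)^+\le\ell .
\end{equation}

\emph{Most samples are good.} By Hoeffding's inequality, the first condition
fails with probability at most $2Ke^{-\ell}$. Suppose it holds and the second
fails. If $w$ were $\sqrt\ell/(6m)$, the left side of the second condition would
be at most $2wm\cdot3\sqrt\ell=\ell$. So $w=u+\ell^{-1/2}$. Let
$J=\{j\ge2:w+v_j>0\}$, let $i=|J|\in\{1,\dots,m\}$, and put
$\gamma=\sqrt{i(i+1)}$. By the AM--GM inequality,
\[
  \gamma w+\sum_{j\in J}(w+v_j)
  \ge2\Bigl(\gamma w\sum_{j\in J}(w+v_j)\Bigr)^{1/2}>\sqrt{2\gamma\ell}.
\]
That is,
\[
  Z_J:=(\gamma+i)u+\sum_{j\in J}v_j
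  >z:=\sqrt{2\gamma\ell}-\frac{\gamma+i}{\sqrt\ell}.
\]
For each fixed $J$, the variable $Z_J$ is a sum of independent centered terms
bounded by $C/\sqrt N$. Its variance is $(\gamma+i)^2+i=2\gamma(\gamma+i)$.
Bernstein's inequality and $\ell^3\le N$ give
\[
  \Prob(Z_J>z)\le\exp\Bigl(-\frac{z^2}{4\gamma(\gamma+i)+Cz/\sqrt N}\Bigr)
  \le C\exp\Bigl(-\frac\ell{2(\gamma+i)}\Bigr).
\]
Finally, $\frac1{2(\gamma+i)}=\frac12(\sqrt{1+1/i}-1)\ge\alpha$. A union bound
over $J$ shows that the sample is good with probability at least
$1-Ce^{-\alpha\ell}$.

\emph{Good samples can be escaped.} Fix a good sample. Put $d=\sigma w/\sqrt N$
and $\theta=\mu_1-d$. Since $w\le3\sqrt\ell$, we have $d\le C/\ell$, so
Lemma~\ref{lem:ruin} applies for large $\ell$. Let $\lambda$ be as in that lemma,
and put $h_j=S_j-N\theta$.

For arm 1, we have $h_1=\sigma\sqrt N(w-u)>0$ and
$\lambda h_1\ge w(w-u)\ge1/(6m)$. So all of its running means exceed $\theta$
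with probability at least $1-e^{-1/(6m)}$.

For $j\ge2$, we have $h_j=\sigma\sqrt N(w+v_j)$. If $h_j\le0$, the arm already
has mean at most $\theta$. Otherwise,
\[
  \frac{4(h_j+1)}d\le CN,\qquad
  \lambda(h_j+1)=2w(w+v_j)+O\bigl(1+\ell^{3/2}/\sqrt N\bigr).
\]
So its running mean falls to $\theta$ or below within $CN$ pulls with probability
at least $ce^{-2w(w+v_j)}$. The arms' sequences are independent. Multiplying
these bounds and using \eqref{eq:good} gives $q\ge ce^{-\ell}$, which proves
\eqref{eq:goal}.
\end{proof}

The next lemma extends an argument of \citet[Appendix A]{hedden2026} from two
arms to $K$ arms.

\begin{lemma}
\label{lem:pool}
Let $\mu\in(0,1)^K$ have arm 1 as its unique best arm, and let $k\ge1$. Almost
surely, if some silo pulls arm 1 infinitely often, then arm 1 has the strictly
highest pooled mean at all large times.
\end{lemma}

\begin{proof}
If an arm is pulled infinitely often in some silo, its pooled mean converges to
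its true mean. So it suffices to show that an arm $j$ pulled finitely often in
every silo has final pooled mean below $\mu_1$. Let $g$ be the sum of
$(\text{reward}-\mu_1)$ over its initial samples, and let $g_i$ be the same sum
over its pulls in silo $i$. We must show that $g+\sum_ig_i<0$.

Silo $i$ pulls some arm $a$ infinitely often. A nondegenerate centered random
walk is negative infinitely often, so infinitely many of these pulls occur while
the mean of arm $a$ is below $\mu_a\le\mu_1$. The final mean of arm $j$ in that
silo is therefore below $\mu_1$. That is, $g+g_i<0$ for every $i$. If $g\ge0$,
then every $g_i$ is negative, and $g+\sum_ig_i\le g+g_1<0$.

Suppose $g<0$. A maximal streak of pulls of arm $j$ begins when its mean is at
least that of every other arm. It ends when its mean is at most that of some
other arm, and the other means have not changed in between. So no completed
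streak raises the mean of arm $j$. Its pulls in silo $i$, if there are any,
therefore average at most its initial mean, which is below $\mu_1$. Thus every
$g_i\le0$, and again $g+\sum_ig_i<0$.
\end{proof}

\begin{lemma}
\label{lem:merge}
Let $\tau\ge C$, $N\ge\log^3\tau$ and $1\le k\le\tau/(2C_0+2)$. Divide the first
$k(C_0+1)N$ agents into $k$ equal silos, and let each later agent see all of her
predecessors. For every $\mu\in\M$, the agents in the silos have total regret at
most $Ck\sqrt N$. The later agents have total regret at most
$C\sqrt{N\log\tau}\,\tau k^{-\alpha}$.
\end{lemma}

\begin{proof}
An agent in a silo loses at most twice the largest error of any running mean in
that silo. By \eqref{eq:hoeffding}, this has expectation at most $C/\sqrt N$,
which gives the first claim.

Let $G$ be the number of silos that pull arm 1 at least $N$ times. Given $\hist$,
it is binomial with $k$ trials and success probability at least $q$. So
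$\E[(1+G)^{-1}\mid\hist]\le\min\{1,(kq)^{-1}\}$. By Jensen's inequality and
Lemma~\ref{lem:rescue},
\begin{equation}
\label{eq:G}
  \E(1+G)^{-1/2}\le Ck^{-\alpha}.
\end{equation}

Now let $\bar X_j(n)$ be the running means of arm $j$ for the whole population,
and put
\[
  \Xi=\max_j\max_{N\le n\le N+T}\sqrt n\,|\bar X_j(n)-\mu_j| .
\]
Applying \eqref{eq:hoeffding} on each block $2^iN\le n\le2^{i+1}N$ gives
$\Prob(\Xi>y)\le C(\log\tau)e^{-y^2}$. Hence
$\Xi'=(\Xi-\sqrt{2\log\tau})^+$ has $\E\,\Xi'\le C/\tau$.

Every later agent $t$ sees at least $N(1+G)$ samples of arm 1. Because she is
greedy,
\[
  \mu_1-\mu_{A_t}\le\frac\Xi{\sqrt{N(1+G)}}
  +\frac\Xi{\sqrt{N+n_{A_t}(t-1)}} .
\]
The sum over later agents is at most
\[
  \bigl(\sqrt{2\log\tau}+\Xi'\bigr)
  \Bigl(\frac{\sqrt N\,\tau}{\sqrt{1+G}}+2\sqrt{KT}\Bigr).
\]
Take expectations, using \eqref{eq:G} for the term with $\sqrt{2\log\tau}$ and
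$G\ge0$ for the term with $\Xi'$. The second claim follows because
$1/\tau\le k^{-\alpha}$ and $\sqrt T\le\sqrt N\,\tau k^{-\alpha}$.
\end{proof}

\paragraph*{Standard estimates.}
Write $\KL(y\,\|\,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}$.

\begin{lemma}
\label{lem:binomial}
For each $y_0>0$, there is $c'>0$ such that for all $N\ge1$, $p\in[1/3,2/3]$ and
$y\in[y_0,p]$,
\[
  \Prob(\mathrm{Bin}(N,p)\le Ny)\ge
  \frac{c'\,e^{-N\KL(y\|p)}}{\sqrt{1+N\KL(y\|p)}} .
\]
By symmetry, the same bound holds for $\Prob(\mathrm{Bin}(N,p)\ge Ny)$ when
$y\in[p,1-y_0]$.
\end{lemma}

\begin{proof}
If $N<2/y_0$, the probability is at least $3^{-N}$, which suffices. Otherwise put
$i=\lfloor Ny\rfloor\ge Ny_0/2\ge1$. \citet{zubkov2013} prove that for integers
$1\le i\le Np$,
\[
  \Prob(\mathrm{Bin}(N,p)\le i)\ge\Phi\bigl(-\sqrt{2N\KL(i/N\,\|\,p)}\bigr),
\]
where $\Phi$ is the standard normal distribution function. The function
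$\KL(\cdot\,\|\,p)$ is Lipschitz on $[y_0/2,p]$, so $N\KL(i/N\,\|\,p)$ exceeds
$N\KL(y\,\|\,p)$ by at most a constant depending on $y_0$. Now use
$\Phi(-z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$.
\end{proof}

The last lemma is the classical Cram\'er--Lundberg estimate, with a time limit.

\begin{lemma}
\label{lem:ruin}
There is an absolute constant $d_0>0$ such that the following holds. Let
$X_1,X_2,\dots$ be iid Bernoulli$(p)$ with $p\in[1/3,2/3]$. Let
$\sigma^2=p(1-p)$, $0<d\le d_0$ and $\theta=p-d$. Then there is a number
$\lambda=2d/\sigma^2+O(d^2)$, with $\lambda\ge d/\sigma^2$, such that for every
$h>0$, the first time $\rho$ at which $W_n=h+\sum_{i\le n}(X_i-\theta)$ is at
most 0 satisfies
\[
  \Prob(\rho<\infty)\le e^{-\lambda h},\qquad
  \Prob\bigl(\rho\le4(h+1)/d\bigr)\ge\tfrac12e^{-\lambda(h+1)} .
\]
\end{lemma}

\begin{proof}
The convex function
$\psi(z)=\log\E e^{-z(X_1-\theta)}=-dz+\sigma^2z^2/2+O(z^3)$ has a positive root
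$\lambda=2d/\sigma^2+O(d^2)$, at which $\psi'(\lambda)=d+O(d^2)$. For small $d_0$
we have $\lambda\ge d/\sigma^2$ and $\psi'(\lambda)\ge d/2$. The process
$M_n=e^{-\lambda(W_n-h)}$ is a martingale with mean 1, so Ville's inequality
gives the first bound.

Let $\tilde\Prob$ have density $M_n$ on the first $n$ steps. Under $\tilde\Prob$,
the steps are iid with mean $-\psi'(\lambda)\le-d/2$. Since
$W_{\rho\wedge n}>-1$, Wald's identity gives $\tilde\E\rho\le2(h+1)/d$. So
$\tilde\Prob(\rho\le H)\ge1/2$ for $H=4(h+1)/d$, and
\[
  \Prob(\rho\le H)=\tilde\E\bigl[e^{\lambda(W_\rho-h)};\ \rho\le H\bigr]
  \ge\tfrac12e^{-\lambda(h+1)} . \qedhere
\]
\end{proof}

\paragraph*{Approximately greedy agents.}
Finally, we verify the claim at the end of \S\ref{sec:welfare}. Fix $b>0$, and
let constants depend on $b$ as well as $K$. Suppose $N\ge\log^3\tau$. Suppose
also that each agent uses some possibly randomized rule, based on her view, which
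selects an arm whose empirical mean in signs is within $b/\sqrt N$ of the
highest.

For large $\tau$, the values of $L$ used in Theorems~\ref{thm:networks}
and~\ref{thm:regret} satisfy $N\log2>\alpha L$. In Lemma~\ref{lem:trap}, replace
$x$ by $x'=x+b/\sqrt N$ in the condition on $U_1$ and in the event $G_1$. A pull
of arm 1 with $n_1(t-1)\le B$ still implies $G_1$ or $G_2$. Since
$x'\le\sqrt{L/N}$ for large $L$, we still have $x'B\le N\delta/2$, and so part
(ii) is unchanged. We now have $NI(x'+\delta)\le NI(x)+C\sqrt L$, so the lower
bound on $\Prob_0(E_L)$ loses a factor $e^{-C\sqrt L}$. It remains above
$16e^{-L}$.

Lemma~\ref{lem:change} does not use greediness. In Lemma~\ref{lem:poor}, only the
case of large $N$ arises, and we require $U_1<-(3s+b(s+1))\sqrt N$. The agent
then sees a mean below $-b/\sqrt N$ for arm 1 and a positive mean for arm 2.
Thus Theorems~\ref{thm:networks}(a) and~\ref{thm:regret}(a) hold for these agents
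with an extra factor $e^{-C\sqrt{\log\tau}}=\tau^{-o(1)}$.

\end{document}
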